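# The Best Connected Spectrogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohs and Rathmair bounded the instability of Gabor phase retrieval at a signal $f$ by the reciprocal of the Cheeger constant $h_p(f)$ of the weight $|V_\varphi f|^p$. We ask how large this constant can be. For every $1\le p<\infty$ and in every dimension we prove that $h_p(f)\le\sqrt{2p}$, with equality only for multiples of time-frequency shifts of the Gaussian window. Flat cuts suffice, and for univariate signals the inequality is quantitatively stable. For such signals we also show that, when $p=2$, no other window does better, and that the Gaussian maximizes every partial sum of eigenvalues of the Laplacian weighted by $|V_\varphi f|^p$.

## 1. Introduction

### 1.1. Motivation

The short-time Fourier transform of a signal $f$ on $\mathbb R^d$ with window $g$ is
$$V_gf(x,y)=\int f(t)\overline{g(t-x)}e^{-2\pi i y\cdot t}\,dt .$$
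The window $\varphi(t)=e^{-\pi|t|^2}$ gives the Gabor transform, and $M^p$ denotes the space of tempered distributions with $V_\varphi f\in L^p$. The Cheeger constant of a continuous integrable weight $W\geq 0$ is
$$h(W)=\inf_C\frac{\int_{\partial C}W}{\int_CW},$$
where $C$ runs through the open sets with smooth boundary that carry positive mass and at most half of the total. We put $h_p(f)=h(|V_\varphi f|^p)$.

Grohs and Rathmair [10, 11] proved that, in suitable norms and for a range of $p$ including $p=1$, the recovery of $f$ from $|V_\varphi f|$ has a Lipschitz constant controlled by $1+h_p(f)^{-1}$. They proposed to regularize phase retrieval by keeping $h_p(f)$ large.

### 1.2. How Connected Can a Spectrogram Be?

Later work has mostly addressed whether connectivity is present. The constant vanishes on a dense set of signals and is positive on another [1]. A variant of it has been studied in reproducing kernel spaces [7], and the Cheeger problem for a mixture of two Gaussian densities has been solved [12]. The opposite end of the scale appears not to have been examined.

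> *What is the largest value of $h_p(f)$, and which signals attain it?*

The Gaussian is the natural candidate, since its spectrogram is the most concentrated [14]. But concentration does not tell us where to cut, because a good cut must also divide the mass evenly. This difficulty is familiar from Pólya's problem on the shortest fence bisecting a convex planar set of given area. The disc is extremal there if curved fences are allowed, and it is not extremal for straight ones [6]. Spectrograms need not be log-concave, and they usually have zeros.

### 1.3. This Paper

We show that the Gaussian is the unique maximizer and that straight cuts are enough. The only structural property we need is the bound $\Delta\log|V_\varphi f|\ge-2\pi$ on complex lines.

### 1.4. Implications

- The quotient $h_p(f)/\sqrt{2p}\in[0,1]$ measures connectivity on an absolute scale. A regularizer which forces it close to $1$ forces the spectrogram close to a Gaussian.
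- The factor $1+h_p(f)^{-1}$ in [10, 11] is smallest exactly at Gaussians. This concerns those estimates; we make no claim about the optimal Lipschitz constants.
- For $p=2$ the ceiling cannot be raised by designing a different window.

## 2. Summary of the Main Results

### 2.1. Main Results

We call $f$ a *coherent state* if it is a nonzero multiple of $e^{2\pi iy\cdot t}\varphi(t-x)$ for some $x,y$.

**Theorem 2.1.** *Let $d\ge1$, $1\le p<\infty$ and $0\ne f\in M^p(\mathbb R^d)$. Then*
$$h_p(f)\le\sqrt{2p},$$
*and some half-space has Cheeger ratio at most $\sqrt{2p}$. Equality holds if and only if $f$ is a coherent state.*

In the remaining statements $d=1$. Let $\mu_f$ be the probability density proportional to $|V_\varphi f|^p$.

**Theorem 2.2.** *For $1\le p<\infty$ and $0\ne f\in M^p(\mathbb R)$,*
$$h_p(f)\le\sqrt{2p}\,\Big(1-\frac1{2000}\inf_{\psi\text{ coherent}}\big\|\sqrt{\mu_f}-\sqrt{\mu_\psi}\big\|_{L^2}^2\Big).$$

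For $p=2$ we may optimize over the window as well.

**Theorem 2.3.** *For all nonzero $f,g\in L^2(\mathbb R)$ we have $h(|V_gf|^2)\le2$, with equality if and only if both $f$ and $g$ are coherent states.*

Spectral clustering works with the low eigenvalues of the weighted Laplacian. For $k\geq0$ let
$$\lambda_k(f)=\inf_{\dim U=k+1}\ \sup_{0\ne u\in U}\frac{\int|\nabla u|^2\mu_f}{\int u^2\mu_f},$$
where $U$ consists of real, locally Lipschitz functions in $L^2(\mu_f)$. For $f=\varphi$ these are the numbers $\pi pn$, $n\ge0$, with multiplicity $n+1$.

**Theorem 2.4.** *For $1\le p<\infty$, $0\ne f\in M^p(\mathbb R)$ and all $N\ge1$,*
$$\sum_{k=1}^N\lambda_k(f)\le\sum_{k=1}^N\lambda_k(\varphi)\qquad\text{and}\qquad\lambda_N(f)\le2\lambda_N(\varphi).$$
*Moreover, $\lambda_1(f)=\pi p$ only for coherent states.*

The first inequality does not hold term by term: $f(t)=e^{-2\pi t^2}$ has $\lambda_2(f)=\frac43\lambda_2(\varphi)$.

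### 2.2. The Results in Perspective

We know of no earlier statement of these bounds, but weaker ones follow from known results. For $d=1$, De Philippis and Shenfeld [5, Theorem 1.4] provide a $2$-Lipschitz transport map from $\mu_f$ to $\mu_\varphi$. It gives $h_p(f)\le2\sqrt{2p}$ and, by Milman's contraction principle [13], $\lambda_k(f)\le4\lambda_k(\varphi)$. Carlen's identity for the Fisher information [3], together with an average over bisecting lines, gives $h_p(f)\le\frac2{\sqrt\pi}\sqrt{2p}$. The case $N=1$ of Theorem 2.4 is a consequence of the second-moment uncertainty principle.

We use two substantial known results. One is the majorization theorem for log-subharmonic weights, which goes back to Nicola and Tilli [14] and which we quote from [5]. The other, needed only for Theorem 2.3, is the sharp $L^8_tL^4_x$ Strichartz inequality [2, 4]. A related extremal property of the Gaussian ambiguity function was recently proved by Gröchenig and Nicola [9].

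### 2.3. Architecture of the Proof

On average, lines through a fixed point have smaller weighted length than the central lines of the Gaussian. Call the relative saving $L$. For even weights this would finish the proof, since every central line bisects.

In general the lines must be moved. We choose the center, in the spirit of Weinberger [16], so that their imbalance has no first harmonic. Hardy space theory on circles then bounds the imbalance by a small multiple of $\sqrt L$. The cost of moving the lines is of order $L$, like the saving, so the constants matter.

We estimate this cost indirectly. If the bisecting lines were too long, a convexity property would make lines four times as far from the center much too long. An upper bound for arbitrary families of shifted lines rules this out.

### 2.4. Outline and Notation

Section 3 introduces the class of weights. Sections 4 and 5 contain the two main estimates, which are combined in Section 6. Sections 7 and 8 prove Theorems 2.3 and 2.4.

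We identify $\mathbb R^2$ with $\mathbb C$ and write $r=|z|$, $e_\theta=(\cos\theta,\sin\theta)$ and
$$\gamma=e^{-r^2/2},\qquad c=\sqrt{2/\pi}=0.79788\ldots,\qquad M(r)=\frac1{\gamma(r)}\int_r^\infty\gamma(s)\,ds.$$
The Mills ratio $M$ satisfies $M'=rM-1\le0$. From now on, integrals without a domain are taken over $\mathbb C$ with respect to $dz/2\pi$, so that $\int\gamma=1$. The mean over $\theta\in[0,2\pi]$ is denoted by $\langle\cdot\rangle$, and norms of functions of $\theta$ refer to this mean.

## 3. Admissible Weights

### 3.1. Basic Properties

**Definition 3.1.** A Lipschitz function $w:\mathbb C\to[0,\infty)$ is *admissible* if $\int w=1$ and $v=w/\gamma$ has a subharmonic logarithm. It is *balanced* if also $\int w\,z/|z|=0$.

Admissibility is invariant under translations. Every admissible weight has a balanced translate, found by minimizing $a\mapsto\int(|z-a|-|z|)w$. The circular means
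$$A(r)=\langle v(re_\theta)\rangle$$
are nondecreasing and locally Lipschitz. We shall use that an integral of log-subharmonic functions, if continuous, is log-subharmonic. This follows from Radó's criterion [15, Section 2.6].

**Lemma 3.2.** *Let $w$ be admissible.*

*(i) It vanishes at infinity and $w\le1$. If $\max w=1$, then $w$ is a translate of $\gamma$.*

*(ii) Let $\chi\ge0$ have a locally Lipschitz gradient, with $\int(\chi+|\Delta\chi|)w<\infty$. Let $\Psi\in C^1[0,\max w]$ be nondecreasing with $\Psi(0)=0$, and put $\widetilde\Psi(s)=\int_0^s\Psi(t)\,dt/t$. Then*
$$\int\chi\,\Psi'(w)\frac{|\nabla w|^2}{w}\le\int\Big(2\chi\,\Psi(w)+\Delta\chi\,\widetilde\Psi(w)\Big).$$
*In particular, $\int|\nabla w|\le\sqrt2$.*

*(iii) If $\Gamma\ge0$ is continuous and convex on $[0,1]$ with $\Gamma(0)=0$, then $\int\Gamma(w)\le\int\Gamma(\gamma)$.*

*Proof.* (i) Integrable Lipschitz functions vanish at infinity. We have $1=\int A\gamma\ge A(0)=w(0)$. In case of equality, $0\le\langle\log v\rangle\le\log A=0$ on every circle, so $v\equiv1$. Other points are handled by translation.

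(ii) Put $\Psi_\delta=(\Psi-\delta)_+$. Test the inequality $\Delta\log w\ge-2$ with $\chi\Psi_\delta(w)$, which is Lipschitz and compactly supported in $\{w>0\}$. The term containing $\nabla\chi$ is $\int\nabla\chi\cdot\nabla\widetilde{\Psi_\delta}(w)$. Integrate it by parts and let $\delta\to0$. The last claim follows from $\chi=1$, $\Psi(s)=s$ and the Cauchy–Schwarz inequality.

(iii) By [5, Theorem 1.10], among fully supported probability densities $e^{-V}$ on $\mathbb R^n$ with $\Delta V\le n$, the standard Gaussian maximizes the integral of every convex function of the density. Apply this to $w/2\pi$, approximating $\Gamma$ from below by convex functions on $[0,\infty)$. ∎

The normalized length and the imbalance of a line are
$$P_\theta(t)=\frac1{\sqrt{2\pi}}\int_{\{z\cdot e_\theta=t\}}w\,ds,\qquad b_\theta(t)=\int\operatorname{sign}(z\cdot e_\theta-t)\,w .$$
Thus $b_\theta'=-cP_\theta$, and the lighter half-plane bounded by the line has Cheeger ratio
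$$\frac{c\,P_\theta(t)}{1-|b_\theta(t)|}.\tag{3.1}$$
Integration in the direction $e_\theta$ gives
$$P_\theta(t)=-\frac1c\int\operatorname{sign}(z\cdot e_\theta-t)\,e_\theta\cdot\nabla w.\tag{3.2}$$
Hence $P$ is continuous in $(\theta,t)$. It is positive, since $\log v$ cannot equal $-\infty$ on a line.

**Lemma 3.3.** *The function $\log P_\theta(t)+t^2$ is convex in $t$.*

*Proof.* Take $\theta=0$ and $z=x+iy$. For each real $s$ the function $w(z+is)e^{x^2}$ is log-subharmonic. So is its integral in $s$, which depends on $x$ alone. ∎

### 3.2. The Deficit

For a radial function $\phi$, integrable against $w$ and $\gamma$, put $\bar\phi=\int\phi\gamma$. Writing $A(r)=A(0)+\int_0^rA'$ gives
$$\int\phi\,(w-\gamma)=\int_0^\infty A'\,T\phi\,dr,\qquad T\phi(r):=\int_r^\infty(\phi(s)-\bar\phi)\,s\gamma(s)\,ds.\tag{3.3}$$
Note that $T\phi\ge0$ when $\phi$ is nondecreasing. We define the *deficit* of $w$ by
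$$L=1-\langle P_\theta(0)\rangle=-\int\frac cr\,(w-\gamma)=\int_0^\infty A'D\,dr,\qquad D:=\gamma\,(1-cM).\tag{3.4}$$
We shall repeatedly use
$$cM\le\frac1{1+cr},\qquad\text{that is,}\qquad cr\gamma\le(1+cr)D.\tag{3.5}$$
Indeed, $\gamma/(1+cr)-c\gamma M$ vanishes at $0$ and at $\infty$. Its derivative is
$$r\gamma\,(1+cr)^{-2}\big(2c^2-1-c(1-c^2)r\big),$$
which is first positive and then negative. In particular $0\le L<1$.

## 4. Lines Through the Center Nearly Bisect

**Proposition 4.1.** *Let $w$ be balanced and $b(\theta)=b_\theta(0)$. Then*
$$\|b\|_2^2\le(0.067+0.33L)L,\tag{4.1}$$
$$\|b\|_\infty\le1.012\sqrt{(0.274+1.34L)L}+2.79L,\tag{4.2}$$
$$\int(\sqrt w-\sqrt\gamma)^2\le20L.\tag{4.3}$$

*Proof. Step 1 (Increments of $A$).* For $0<q<1$ put $\alpha=(q^{-1}-1)/2$ and
$$\delta_q(r)=A(r)-A(\sqrt q\,r),\qquad\eta_q(r)=1-e^{-\alpha r^2}+\frac1c\min\big(\alpha r,\sqrt{\alpha/2}\big).$$
Since $1-e^{-x}\le\min(x,\sqrt{x/2})$, inequality (3.5) gives
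$$\gamma\,(1-e^{-\alpha r^2})\le\eta_qD.\tag{4.4}$$
As $\eta_q$ is increasing, Fubini's theorem yields
$$\int\frac{\delta_q\gamma}{\eta_q}=\int_0^\infty A'(s)\int_s^{s/\sqrt q}\frac{r\gamma}{\eta_q}\,dr\,ds\le L.\tag{4.5}$$
For $q=1/4$ we have $\eta_q\le2.09$, and so $\int\delta_{1/4}\gamma\le2.09L$.

For $q=6/7$ write $\delta=\delta_q$ and $\eta=\eta_q=\phi_1+\phi_2/(12c)$, where $\phi_1=1-e^{-r^2/12}$ and $\phi_2=\min(r,\sqrt6)$. Then $\eta\le1.256$ and $\bar\eta\le\frac17+\frac\pi{24}\le0.274$. By (4.4),
$$T\phi_1=\tfrac67\gamma\phi_1\le1.077D.$$
Since $r-\phi_2$ is nondecreasing, $T\phi_2\le Tr=r\gamma-D/c\le rD$. For $r\ge\sqrt6$ the quotient $T\phi_2/D$ decreases, because $T\phi_2/\gamma$ is constant there. Hence $T\phi_2\le\sqrt6D$ everywhere, and $T\eta\le1.34D$. By Cauchy–Schwarz, (4.5) and (3.3),
$$I:=\int\sqrt{A\delta}\,\gamma\quad\text{satisfies}\quad I^2\le L\int\eta w\le(0.274+1.34L)L.\tag{4.6}$$

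*Step 2 (A single circle).* Fix $r>0$. Let $H(\zeta)=\sum a_k\zeta^k$ be the outer function on the unit disc with $|H(\zeta)|^2=v(r\zeta)$ almost everywhere on the boundary. Put $\sigma_n=\sum_{k\ge n}|a_k|^2$, so that $\sigma_0=A(r)$.

Subharmonicity of $\log v$ gives $v(r\zeta)\le|H(\zeta)|^2$ inside the disc. Therefore
$$\sum_k(1-q^k)|a_k|^2\le\delta_q(r).\tag{4.7}$$
In particular $\sigma_3\le\frac{343}{127}\delta$ and $\sigma_1\le\frac43\delta_{1/4}$. Regarding $\sigma_1$ as a function of $r$, we get
$$\int\sigma_1\gamma\le2.79L.\tag{4.8}$$
The Fourier coefficients $\hat v_n=\sum_ka_{k+n}\bar a_k$ of $v$ on the circle satisfy $|\hat v_n|^2\le A\sigma_n$ for $n\geq 0$.

*Step 3 (The imbalance).* Let $K(\theta)=\operatorname{sign}\cos\theta-\frac4\pi\cos\theta$. Then $|K|\le1$. Its Fourier coefficients have modulus $2/(\pi|n|)$ for odd $|n|\ge3$ and vanish otherwise. Because $w$ is balanced,
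$$b=\int_0^\infty B_r\,r\gamma\,dr,\qquad B_r(\theta)=\frac1{2\pi}\int_0^{2\pi}K(t-\theta)v(re_t)\,dt.$$

Let $s_k$ be the sum of $n^{-2}$ over odd $n$ with $3\le n\le k$. Then
$$s_k\le0.301\,(1-(6/7)^k).$$
It suffices to check $k=3,5,7,9$, since for $k\ge11$ the right side exceeds $s_\infty=\pi^2/8-1$. By (4.7),
$$\|B_r\|_2^2\le\frac8{\pi^2}A\sum_ks_k|a_k|^2\le0.244\,A\delta.$$
Minkowski's inequality and (4.6) now give (4.1).

Expanding $|H|^2=|a_0+(H-a_0)|^2$, we also find
$$|B_r|\le\frac4\pi|a_0|\sum_{n\ge3\text{ odd}}\frac{|a_n|}n+\sigma_1\le\frac4\pi\sqrt{s_\infty A\sigma_3}+\sigma_1\le1.012\sqrt{A\delta}+\sigma_1.$$
Together with (4.6) and (4.8) this proves (4.2).

*Step 4 (Distance to the Gaussian).* On each circle $\langle\sqrt v\rangle\ge|a_0|$, so $\langle(\sqrt v-\sqrt A)^2\rangle\le2\sigma_1$. Comparing two independent radii with law $r\gamma\,dr$, and using (4.4) with $q=1/4$, we get
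$$\int(\sqrt A-1)^2\gamma\le\int|A-1|\gamma\le2\int_0^\infty A'\gamma(1-\gamma)\,dr\le4.18L.$$
The left side of (4.3) is thus at most $2(5.58+4.18)L\le20L$. ∎

## 5. Controlling Shifted Lines

We now choose one line in each direction. No regularity in $\theta$ is required.

**Proposition 5.1.** *Let $w$ be admissible with $\max w<1$. Let $m$ be measurable, with $m(\theta+\pi)=-m(\theta)$ and $|m|\le m_0\le\frac12$. Then*
$$\big\langle P_\theta(m(\theta))\big\rangle\le1+\frac23L+\frac{m_0^2}{39}.$$

*Proof. Step 1 (From lines to a vector field).* By (3.2),
$$\langle P_\theta(m(\theta))\rangle=-c\int Z\cdot\nabla w,\qquad Z(z):=\frac14\int_0^{2\pi}\operatorname{sign}(z\cdot e_\theta-m(\theta))\,e_\theta\,d\theta.$$
Testing against unit vectors shows that $|Z|\le1$. For $m=0$ the field is $e=z/|z|$. Put $Y=Z-e$.

Let $r\ge3/2$ and $\alpha=\arcsin(m_0/r)\le\arcsin\frac13$. The integrand defining $Z$ is $\pi$-periodic. Hence $Y=-\int_Se_\theta\,d\theta$, where $S$ is a subset of the two arcs on which $0\le e\cdot e_\theta\le\sin\alpha$. The radial component of $Y$ has modulus at most $2(1-\cos\alpha)$. The two arcs contribute to the tangential component with opposite signs, so its modulus is at most $\sin\alpha$. Consequently
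$$|Y|^2\le\big(1+4\tan^2\tfrac\alpha2\big)\sin^2\alpha\le1.12\,m_0^2/r^2.$$

Put $u=3/(2r)$ and $\chi=1-(1-u)_+^2$. The function $\chi$ has a Lipschitz gradient and equals $1$ for $r\le3/2$. For $r>3/2$,
$$-\chi'=\tfrac43u^2(1-u)\le\tfrac{16}{81},\qquad\Delta\chi=\tfrac49(2u^3-4u^4)\le\tfrac1{80},\qquad\frac{1-\chi}{\chi r^2}=\frac49\,\frac{u(1-u)^2}{2-u}\le\frac4{99}.\tag{5.1}$$
The three maxima occur at $u=\frac23$, $\frac38$ and $\frac{3-\sqrt5}2$.

The inequality $|Z|\le1$ says that $2Y\cdot e\le-|Y|^2$. It follows that $|\chi e+Y|^2\le\chi^2+(1-\chi)|Y|^2$, and so
$$|\chi e+Y|\le\chi+\frac{1-\chi}{2\chi}|Y|^2\le\chi+0.0227\,m_0^2$$
for all $z\neq0$. Write $Z=(1-\chi)e+(\chi e+Y)$ and integrate the first term by parts. Using $\int|\nabla w|\le\sqrt2$, we obtain
$$\langle P_\theta(m(\theta))\rangle\le c\int\Big(\frac{1-\chi}r-\chi'\Big)w+c\int\chi|\nabla w|+\frac{m_0^2}{39}.\tag{5.2}$$
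If $w$ is replaced by $\gamma$, the first two terms add up to $c\int r\gamma=1$.

*Step 2 (Removing the gradient).* Let $\varrho(s)=\sqrt{2\log(1/s)}$ be the inverse function of $\gamma$, and put $\Psi(s)=sM(\varrho(s))$. Then $\Psi'=1/\varrho$ and $\widetilde\Psi'=M(\varrho)$. From
$$2|\nabla w|\le w\varrho(w)+\frac{|\nabla w|^2}{w\varrho(w)}$$
and Lemma 3.2(ii) we get
$$2\int\chi|\nabla w|\le\int G(r,w),\qquad G(r,s):=\chi\,\big(s\varrho(s)+2\Psi(s)\big)+\Delta\chi\,\widetilde\Psi(s).\tag{5.3}$$
For $\gamma$ in place of $w$, both steps are equalities, since $\Psi(\gamma)$ is Lipschitz and $\Delta\log\gamma=-2$.

We have $\partial_sG=\chi\,(\varrho+1/\varrho)+\Delta\chi\,M(\varrho)$. Define $\Gamma$ by $\Gamma(0)=0$ and $\Gamma'(s)=\nu(\varrho(s))$, where
$$\nu(\varrho)=\frac{(1-\varrho)_+^2}\varrho+\frac{M(\varrho)}{80}.$$
Both $\nu$ and $\varrho$ decrease, so $\Gamma$ is convex.

The function $G(r,\cdot)-\Gamma$ is concave, because its derivative increases with $\varrho$. Indeed, the term $(\Delta\chi-\frac1{80})M(\varrho)$ increases by (5.1). The remaining terms equal $2-(1-\chi)(\varrho+1/\varrho)$ for $\varrho\le1$ and $\chi\,(\varrho+1/\varrho)$ for $\varrho\ge1$.

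Apply Lemma 3.2(iii) to $\Gamma$, and bound $G(r,\cdot)-\Gamma$ by its tangent at $s=\gamma(r)$, whose slope is bounded in $r$. This gives
$$\int\big(G(r,w)-G(r,\gamma)\big)\le\int\Big(\chi\,\big(r+\tfrac1r\big)+\Delta\chi\,M(r)-\nu(r)\Big)(w-\gamma).\tag{5.4}$$

*Step 3 (Comparison with the deficit).* Put $X=\chi-\chi'M$. Using $M'=rM-1$, we compute
$$\psi:=\big(r-\tfrac1r\big)\chi-2\chi'+\Delta\chi\,M=-\frac{(r\gamma X)'}{r\gamma},$$
so that $T\psi=r\gamma X$. Combining (5.2)–(5.4) yields
$$\langle P_\theta(m(\theta))\rangle\le1+\frac{m_0^2}{39}+\frac c2\int\Big(\frac2r+\psi-\nu\Big)(w-\gamma).$$
Since $s\nu(s)\le1$ and $\bar\nu\le\frac13+\frac1{80c}\le0.35$,
$$-T\nu(r)\le\gamma(r)\int_0^r\nu(s)\,s\gamma(s)\,ds\le\gamma(r)\min(r,0.35).$$
By (3.3)–(3.5),
$$\langle P_\theta(m(\theta))\rangle\le1+\frac{m_0^2}{39}-L+\frac12\int_0^\infty A'DQ\,dr,\qquad Q:=(1+cr)\Big(X+\min\Big(1,\frac{0.35}r\Big)\Big).$$

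It remains to show that $Q\le10/3$. For $r\le3/2$ we have $X=1$ and $Q<3$. For $r\ge3/2$, (3.5) and (5.1) give
$$Q\le\Big(3c+\big(2-\tfrac32c\big)u-u^2\Big)+\frac{16}{81c}+0.35\big(c+\tfrac23\big)\le2.555+0.248+0.513<\tfrac{10}3,$$
where the first bracket equals $(1+cr)\chi$. ∎

## 6. Putting the Estimates Together

**Theorem 6.1.** *For every balanced weight $w$ there is a half-plane whose Cheeger ratio is at most $c\,(1-L/100)$.*

*Proof.* If $L=0$, then $w=\gamma$ by (4.3), and any line through the origin will do. Let $L>0$. The only balanced translate of $\gamma$ is $\gamma$ itself, so $\max w<1$. Put $\kappa=1-L/100$. In view of (3.1), suppose for a contradiction that
$$P_\theta(t)\ge\kappa\,(1-|b_\theta(t)|)\qquad\text{for all }\theta,t.\tag{6.1}$$

*Step 1 (The deficit is small).* Averaging (6.1) at $t=0$ gives $\|b\|_2\ge0.99L$. Then (4.1) and (4.2) imply
$$L\le0.1031,\qquad\|b\|_\infty\le\tfrac12,\qquad0.797\le c\kappa\le0.8.$$

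*Step 2 (Moving towards the median).* Let $m=m(\theta)$ be the unique zero of $b_\theta$, truncated to $[-\frac18,\frac18]$. This function is continuous and satisfies $m(\theta+\pi)=-m(\theta)$. Put
$$\beta=|b(\theta)|,\qquad\ell=-\log(1-\beta)\le\beta+0.773\beta^2.$$
As $t$ moves from $0$ to $m$, the quantity $\log(1-|b_\theta(t)|)$ increases at rate at least $c\kappa$, by (6.1). Hence
$$0\ge\log(1-|b_\theta(m)|)\ge c\kappa|m|-\ell.\tag{6.2}$$
We claim that
$$E(\theta):=12m^2-4\log(1-|b_\theta(m)|)\le22.1\,\beta^2.\tag{6.3}$$

If $\ell<c\kappa/8$, then $|m|<\frac18$ by (6.2), so $b_\theta(m)=0$. Also $\beta<0.1$ and $\ell\le1.078\beta$. Thus $E\le12\ell^2/0.797^2\le22\beta^2$.

If $\ell\ge c\kappa/8$, then either $b_\theta(m)=0$ or $|m|=\frac18$. In both cases (6.2) gives
$$E\le\tfrac3{16}+4\ell-\tfrac{c\kappa}2\le4\beta-0.211+3.1\beta^2\le22.1\beta^2,$$
because $4\beta-0.211\le19\beta^2$. This proves (6.3).

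*Step 3 (Overshooting).* Lemma 3.3 at the points $0,m,4m$, followed by (6.1), gives
$$\log P_\theta(4m)+3\log P_\theta(0)\ge4\log P_\theta(m)-12m^2\ge4\log\kappa-E(\theta).$$
Average over $\theta$. On the left use Jensen's inequality, Proposition 5.1 for $4m$, and (3.4). On the right use (6.3) and (4.1). We obtain
$$\tfrac23L+\tfrac{16}{39}\|m\|_\infty^2-3L-\tfrac32L^2\ge-0.041L-22.1\,(0.067+0.33L)L,$$
and therefore
$$0.81\le5.8L+\frac{16\|m\|_\infty^2}{39L}.\tag{6.4}$$

If $L\le0.01$, then $\|b\|_\infty\le0.83\sqrt L$ by (4.2), and $\|m\|_\infty\le1.13\sqrt L$ by (6.2). The right side of (6.4) is then below $0.6$.

If $0.01\le L\le0.1031$, the right side is at most $5.8L+1/(156L)$. This function is convex, and it is below $0.7$ at both endpoints. In either case we have a contradiction. ∎

*Proof of Theorems 2.1 and 2.2.* In the variable $z=\sqrt{\pi p}\,(x-iy)$, the weight $|V_\varphi f|^p$ takes the form $W=|F|^pe^{-|z|^2/2}$ with $F$ entire on $\mathbb C^d$ [8, Section 3.4]. Weights of this form are preserved by translations. Since $p\geq1$, Cauchy's estimates at the origin therefore give
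$$W(z)+|\nabla W(z)|\le C_{p,d}\int_{B_1(z)}W\qquad\text{for almost every }z.$$

Fix a unit vector $e\in\mathbb C^d$. By this bound, the marginal
$$\zeta\mapsto\int_{(\mathbb Ce)^\perp}W(\zeta e+z')\,dz'$$
is Lipschitz. Its quotient by $\gamma$ is an integral of log-subharmonic functions. After normalization and translation it is thus a balanced weight $w_e$, with deficit $L_e$, say.

Half-planes lift to half-spaces with the same Cheeger ratio. Undoing the dilation in Theorem 6.1, we get
$$h_p(f)\le\sqrt{\pi p}\;c\,(1-L_e/100)=\sqrt{2p}\,(1-L_e/100).$$
For $d=1$, this and (4.3) prove Theorem 2.2.

Suppose that $h_p(f)=\sqrt{2p}$. Then $L_e=0$ for every $e$, so every real one-dimensional marginal of $W$ is Gaussian with variance $1$. By the Cramér–Wold theorem, $W$ is a multiple of a translated standard Gaussian. Hence $F$ is a constant times the exponential of a linear function, and $f$ is a coherent state.

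Conversely, the Gaussian isoperimetric inequality shows that the standard Gaussian has Cheeger constant $c$ in every dimension; see [12]. ∎

## 7. Arbitrary Windows

For a general window there is no subharmonicity. We use instead that rotations of the time-frequency plane come from the Schrödinger flow.

*Proof of Theorem 2.3.* Let $\|f\|_2=\|g\|_2=1$, so that $|V_gf|^2$ has mass $1$. By Plancherel's theorem and Cauchy–Schwarz, for every $x$,
$$\int_{\mathbb R}|V_gf(x,y)|^2dy=\int_{\mathbb R}|f(t)|^2|g(t-x)|^2dt\le\|f\|_4^2\|g\|_4^2.$$
Applying the fractional Fourier transform $\mathcal F_\theta$ to both $f$ and $g$ rotates $|V_gf|$ through the angle $\theta$ [8, Section 9.4]. Put $N_f(\theta)=\|\mathcal F_\theta f\|_4^4$. A bisecting line in the corresponding direction gives
$$\tfrac14h(|V_gf|^2)^2\le N_f(\theta)N_g(\theta)\le\tfrac12\big(N_f(\theta)^2+N_g(\theta)^2\big).\tag{7.1}$$

Let $u$ solve $iu_t+u_{xx}=0$ with $u(0)=f$. By [4, Corollary 2],
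$$\|u\|_{L^8_tL^4_x}\le2^{-1/4},$$
with equality exactly when $f(x)=e^{-\pi ax^2+a_1x+a_0}$ with complex coefficients and $\operatorname{Re}a>0$. A comparison of integral kernels gives the usual lens transform,
$$|\mathcal F_\theta f(x)|=(\cos\theta)^{-1/2}\Big|u\Big(\frac{\tan\theta}{4\pi},\frac x{\cos\theta}\Big)\Big|,\qquad|\theta|<\frac\pi2.$$
It follows that
$$\frac1\pi\int_{-\pi/2}^{\pi/2}N_f^2\,d\theta=4\int_{\mathbb R}\|u(t)\|_4^8\,dt\le1.$$
The same holds for $g$, and averaging (7.1) proves the inequality.

In case of equality, $f$ and $g$ are Gaussians as above and $N_f=N_g=1$, first almost everywhere and then everywhere by continuity. Since $N_f(0)^2=\operatorname{Re}a$ and $N_f(\pi/2)^2=\operatorname{Re}(1/a)$, we get $a=1$, and likewise for $g$. The converse follows from Theorem 2.1. ∎

## 8. The Spectrum of the Weighted Laplacian

*Proof of Theorem 2.4.* After the dilation of Section 6 we deal with the min-max values $\lambda_k$ of an admissible weight $w$. Those of $\gamma$ are the integers $n\geq0$, with multiplicity $n+1$. Norms below are those of $L^2(w)$.

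*Step 1 (Moments).* Let $\tau_n=\int w\,\mathbf 1_{\{r>n\}}$. The function $\min(1,(r-n)_+)$ has Rayleigh quotient at most $\tau_n/\tau_{n+1}-1$. Suppose that $\liminf\tau_n/\tau_{n+1}=1$. Cutting these functions off far out produces infinitely many disjointly supported functions with quotients tending to zero. Then all $\lambda_k$ vanish and we are done. We may therefore assume that $\tau_n$ decays exponentially, so that $w$ has all moments.

*Step 2 (A Bernstein inequality).* For a polynomial $g$ in $z,\bar z$ put $\bar\partial^*g=-w^{-1}\partial(gw)$. Lemma 3.2(ii) shows that $|\nabla w|^2/w$ has all moments, which justifies the following integrations by parts. Expanding the square gives
$$\|\bar\partial^*g\|^2=-\|\partial g\|^2-2\operatorname{Re}\int\bar g\,(\partial\bar\partial g)\,w+\frac14\int|g|^2\frac{|\nabla w|^2}w.$$
Apply Lemma 3.2(ii) with $\chi=|g|^2$ and $\Psi(s)=s$ to the last term. The result is a form of the Bochner–Kodaira identity:
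$$\|\bar\partial^*g\|^2\le\|\bar\partial g\|^2+\tfrac12\|g\|^2.$$
We deduce that every polynomial $u$ of degree at most $k$ in $\bar z$ satisfies
$$\|\bar\partial u\|^2\le\tfrac k2\|u\|^2.\tag{8.1}$$
This is clear for $k=0$. For $k\ge1$, the induction hypothesis applied to $g=\bar\partial u$ gives
$$\|g\|^2\le\|u\|\,\|\bar\partial^*g\|\le\sqrt{k/2}\,\|u\|\,\|g\|.$$
For $p=2$, inequality (8.1) expresses the familiar fact that polyanalytic functions lie in the lowest Landau levels.

*Step 3 (Taking the trace).* Let $\mathcal P_n$ be the space of polynomials in $z,\bar z$ of total degree at most $n$. Its dimension is $N_n=\binom{n+2}2$. For real $u$ we have $|\nabla u|^2=4|\bar\partial u|^2$. Hence (8.1) gives $\lambda_{N_n-1}\le2n$, which implies the second inequality of the theorem.

Since $\mathcal P_n$ has a real orthonormal basis, the min-max principle bounds $\sum_{i<N_n}\lambda_i$ by the trace of the form $4\|\bar\partial u\|^2$ on $\mathcal P_n$. We compute this trace in another basis. Orthonormalize the monomials $z^j\bar z^k$, $j+k\le n$, in order of increasing $k$. The vector replacing $z^j\bar z^k$ has degree at most $k$ in $\bar z$. By (8.1),
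$$\sum_{i<N_n}\lambda_i\le\sum_{j+k\le n}2k=\sum_{j+k\le n}(j+k).$$
The right side is the corresponding sum for $\gamma$. Now $N\mapsto\sum_{i<N}\lambda_i$ is convex, whereas for $\gamma$ it is affine between consecutive $N_n$. The inequality therefore holds for every $N$.

*Step 4 (Equality for $\lambda_1$).* Suppose that $\lambda_1=1$, and translate $w$ to have mean zero. Testing with the two coordinate functions gives $\int r^2w\le2=\int r^2\gamma$. Since $T(r^2)=r^2\gamma$, formula (3.3) forces $A$ to be constant. Thus $w(0)=1$, and $w=\gamma$ by Lemma 3.2(i). ∎
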